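# The cost of finite termination under minimum principle sufficiency

Claude

*Autonomous unpublished manuscript*

A nondegenerate monotone linear complementarity problem is solved exactly by minimizing, over its feasible region, a linearization of the complementarity product at a feasible point close enough to a solution. We ask how many such linear programs may have to be solved first. Suppose that the iteration starts at a vertex and that each new point is found by exact line search. For integer data of size $L$ (zero entries not counted) and a matrix whose symmetric part has rank at most $r$, the worst case is $\Theta(rL^2/\log L)$, provided $r\ge3$ and $L$ exceeds a constant multiple of $r$. With no restriction on the rank it is $\Theta(L^3/\log L)$. The upper bounds do not require nondegeneracy, while the lower bounds hold in its presence. If the line search is replaced by minimization over the convex hull of all vertices found so far, then $2^m$ linear programs can be needed for a nondegenerate problem with $O(m)$ variables and size $O(m^2\log m)$.

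*Key words:* Minimum principle, finite termination, linear complementarity, Frank–Wolfe method, simplicial decomposition, lower bounds.

## 1. Introduction

A convex program $\min_{x\in S}f(x)$ has the minimum principle sufficiency (MPS) property if every minimizer over $S$ of the linearization of $f$ at a solution is again a solution. Ferris and Mangasarian [3, Theorem 13] proved that a feasible monotone linear complementarity problem (LCP), written as the minimization of its complementarity product, has this property if and only if it has a nondegenerate solution. They deduced [3, Corollary 14] that along any feasible sequence converging to a solution, the linearized problems yield exact solutions from some index on. That index is not estimated in [3]. Our subject is how large it can be when the linearized problems themselves generate the sequence.

Start at a vertex $x^0$ of the polyhedron $S$ that is not a solution. Given $x^k$, find a vertex

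$$v^k\in\operatorname*{argmin}_{v\in S}\ \langle\nabla f(x^k),v\rangle , \tag{1}$$

and stop if $v^k$ is a solution. Otherwise continue by one of two classical rules:

- **(LS)** $x^{k+1}$ minimizes $f$ on the segment $[x^k,v^k]$;
- **(SD)** $x^{k+1}$ minimizes $f$ on $\operatorname{conv}\{x^0,v^0,\dots,v^k\}$.

The first is the Frank–Wolfe method with exact line search [4]. The second is simplicial decomposition [8, 9], also called the fully corrective method. We count the linear programs (1), not the work of solving them.

Frank and Wolfe [4] worked with the complementarity product of the optimality conditions of a quadratic program. They proved finite termination for a version in which (1) need not be solved to optimality. Shiau [15] studied iterative linear programming for LCPs. The termination bound of Garber [5] under strict complementarity, and the linear rates of Lacoste-Julien and Jaggi [13] for corrective methods, involve condition numbers that can be exponential in the size of the data.

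In the other direction, the lower bounds of Jaggi [10] and Lan [14] cover a number of steps at most linear in the dimension, and the recent ones in [6, 7] concern curved feasible regions. De Loera, Haddock and Rademacher [2] gave an exponential lower bound for Wolfe's minimum norm point method, a relative of (SD). In their result the entering point is an improving point of least norm, rather than a solution of (1).

Section 2 deals with a class of convex quadratic programs defined by a sign condition. Theorem 4 bounds the number of steps of (LS) for this class. Theorem 6 exhibits a program on which (LS) repeats one long sequence of short steps many times, because a full step erases its effect each time. Theorem 8 exhibits a program on which (SD) counts in binary.

Section 3 transfers these results to monotone LCPs by means of an embedding (Lemma 9). The first principal result, Theorem 10, determines the worst case of (LS) up to a constant factor. It shows that nondegeneracy, and hence the MPS property, does not improve that worst case by more than a constant factor. The second, Theorem 11, shows that (SD) can be exponentially slower than (LS). In both lower bounds the matrix is nonsymmetric and the starting vertex is part of the construction. Both hold however ties in (1) are resolved.

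We write $\langle\cdot,\cdot\rangle$ for the scalar product, $\|\cdot\|$ for the Euclidean norm, and $e_i$ for the $i$th unit vector. The convex hull of $Z$ is $\operatorname{conv}Z$, and the set of its nonnegative linear combinations is $\operatorname{pos}Z$. Logarithms are to base 2 unless indicated, and all constants in $O$, $\Omega$ and $\Theta$ are absolute.

## 2. Convex quadratic programs

Consider the program

$$\text{minimize } f(x)\quad\text{subject to } x\in S, \tag{2}$$

where $S$ is a polyhedron with a vertex and $f(x)=\langle x,Hx\rangle+\langle q,x\rangle$. The matrix $H$ is symmetric positive semidefinite of rank $r$. We assume that the solution set $\bar S$ is nonempty. Define

$$\beta(x,y):=f(x)+\tfrac12\langle\nabla f(x),y-x\rangle=\langle x,Hy\rangle+\tfrac12\langle q,x+y\rangle .$$

This function is symmetric, is affine in each argument, and satisfies

$$\beta(x,x)=f(x),\qquad 2\beta(x,y)\le f(x)+f(y). \tag{3}$$

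Problem (1) amounts to minimizing $\beta(x^k,\cdot)$ over $S$.

**Definition 1.** The program (2) is *nonnegative* if its minimum value is $0$ and $\beta\ge0$ on $S\times S$.

For a nonnegative program, (1) is bounded below and therefore has a vertex solution. We first record the properties of one step of (LS). Part (i) goes back to [4].

**Lemma 2.** *Let (2) be nonnegative, let $x\in S\setminus\bar S$, and let $v$ minimize $\beta(x,\cdot)$ on $S$. Let $x'=(1-t)x+tv$ minimize $f$ on $[x,v]$. Then:*

(i) $\beta(x,v)\le f(x)/2$.

(ii) $t>0$ *and* $f(x')\le(1-t/2)f(x)$.

(iii) $t=1$ *if and only if* $\beta(x,v)\ge f(v)$.

(iv) *If $t<1$, then $\beta(x',x)=\beta(x',v)=f(x')$ and $f(x')/2\le tf(v)\le f(x')$.*

**Proof.** Put $b=\beta(x,v)$. For $\bar x\in\bar S$, (3) gives $b\le\beta(x,\bar x)\le f(x)/2$, which is (i).

Let $D=f(x)+f(v)-2b\ge0$. Along the segment, $f$ equals $f(x)-2t(f(x)-b)+t^2D$. Hence $t=\min\{1,(f(x)-b)/D\}$, with $t=1$ if $D=0$. This gives (iii). It also gives (ii), because $tD\le f(x)-b$.

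If $t<1$, the derivative $2\beta(x',v)-2\beta(x',x)$ vanishes. Since $f(x')$ is a convex combination of $\beta(x',v)$ and $\beta(x',x)$, all three are equal. Thus

$$f(x')=(1-t)b+tf(v),\qquad f(x')=(1-t)f(x)+tb\ge2(1-t)b\ge0,$$

and (iv) follows. □

The next lemma compares the trace of a matrix with its number of positive eigenvalues. Arguments of this kind are familiar from rank bounds for matrices close to the identity; see Alon [1].

**Lemma 3.** *Let (2) be nonnegative, let $z_1,\dots,z_m\in S$, and let $\mu_1,\dots,\mu_m\ge0$. Then*

$$\Big(\sum_i\mu_i\sqrt{f(z_i)}\Big)^2\le(r+1)\sum_{i,j}\mu_i\mu_j\beta(z_i,z_j).$$

**Proof.** Indices with $\mu_if(z_i)=0$ may be discarded. The quadratic form $\sum\xi_i\xi_j\beta(z_i,z_j)$ vanishes on the subspace defined by $\sum\xi_i=0$ and $H\sum\xi_iz_i=0$. This subspace has codimension at most $r+1$. Therefore the matrix $G_{ij}=\mu_i\mu_j\beta(z_i,z_j)$ has at most $r+1$ positive eigenvalues.

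Let $D$ be the diagonal matrix of row sums of $G$. Then $D^{-1/2}GD^{-1/2}$ is congruent to $G$ and similar to the stochastic matrix $D^{-1}G$. So it has at most $r+1$ positive eigenvalues, none exceeding 1. Hence $\sum G_{ii}/D_{ii}\le r+1$, and the Cauchy–Schwarz inequality gives $(\sum\sqrt{G_{ii}})^2\le(r+1)\sum D_{ii}$. □

We can now prove the upper bound against which our first example is to be measured.

**Theorem 4.** *Let (2) be nonnegative. Let $\gamma$ and $\Gamma$ be the smallest and the largest positive values of $f$ at vertices of $S$, and let $\Lambda=\log(4(r+1)\Gamma/\gamma)$. Then (LS) stops after $O\big((r+1)\Lambda^2/\log\Lambda\big)$ linear programs.*

**Proof.** Write $F_k=f(x^k)$, $V_k=f(v^k)$ and $\beta_{ij}=\beta(v^i,v^j)$, and let $t_k$ be the step length. Every iterate is a convex combination of vertices outside $\bar S$. Lemmas 2 and 3 therefore give

$$\gamma/(r+1)\le F_k\le\Gamma .$$

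So the nondecreasing integer $\lfloor\log_{4/3}(\Gamma/F_k)\rfloor$ takes at most $3\Lambda$ values. Suppose it is constant for $k_0\le k\le k_1$. It suffices to show that $J=\{k_0,\dots,k_1-1\}$ has $O((r+1)\Lambda/\log\Lambda)$ elements.

Put $F=F_{k_0}$, so that $F_{k_1}>3F/4$. Lemma 2(ii) gives $\sum_{k\in J}t_k<2\ln(4/3)<3/5$. Hence, for $k_0\le k\le k_1$,

$$A_k:=\prod_{k_0\le l<k}(1-t_l)^{-1}\in[1,5/2].$$

Lemma 2(iv) gives $t_l\ge3F/(8V_l)$ for $l\in J$. Define

$$s_k:=\frac{8}{3F}\,A_k\,\beta(x^k,v^k),\qquad k\in J.$$

By Lemma 2(i), $0\le s_k<4$. For $i\le j$ in $J$,

$$A_j\beta(x^j,v^j)=A_i\beta(x^i,v^j)+\sum_{i\le l<j}A_{l+1}t_l\,\beta_{lj}.$$

Since $\beta(x^i,v^j)\ge\beta(x^i,v^i)$, it follows that

$$\sum_{i\le l<j}\frac{\beta_{lj}}{V_l}\le s_j-s_i . \tag{4}$$

In particular, $s_k$ is nondecreasing.

Let $K=\lceil\sqrt\Lambda\,\rceil\ge2$, and put

$$P(k)=\lfloor Ks_k\rfloor,\qquad Q(k)=\lfloor\log_{K^2}(\Gamma/V_k)\rfloor .$$

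Partition $J$ into classes according to the value of $P(k)+Q(k)$. There are at most $4K+\Lambda/(2\log K)=O(\Lambda/\log\Lambda)$ classes.

Fix a class $I$ and an index $j\in I$. We estimate the sum of $\beta_{ij}/\sqrt{V_iV_j}$ over $i\in I$ with $i<j$.

- If $P(i)<P(j)$, then $Q(i)>Q(j)$, so $V_i<V_j$. Each such term is at most $\beta_{ij}/V_i$. By (4), these terms total at most 4.
- If $P(i)=P(j)$, then $s_j-s_i<1/K$ and $V_i<K^2V_j$. Each such term is at most $K\beta_{ij}/V_i$. By (4), applied with the least such $i$, these terms total at most 1.

Lemma 3 with $\mu_i=V_i^{-1/2}$ now gives $|I|^2\le(r+1)(|I|+10|I|)$. Each class thus has at most $11(r+1)$ elements. □

Both of our examples have the following form. Points are written $z=(a;h)\in\mathbb R^r\times\mathbb R$, and

$$f(z)=\|a\|^2+h,\qquad S=\operatorname{conv}(Z\cup\{0\}). \tag{5}$$

Here $\beta(z,z')=\langle a,a'\rangle+(h+h')/2$, and $Z$ is a finite set such that

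$$h>0\ \text{ on } Z,\qquad \beta\ge0\ \text{ on } Z\times Z. \tag{6}$$

Such a program is nonnegative and has the unique solution $0$. The objective of the linearized problem at $z$ is

$$\ell_z(z'):=2\langle a,a'\rangle+h'=2\beta(z,z')-h .$$

Since $\ell_0(z')=h'$, the MPS property holds.

**Example 5.** Let $d,N\ge1$ and $T\ge2$ be integers. Put

$$K=100N,\qquad R_j=dK^{N+1-j},\qquad \kappa_j=1-\frac{j}{2N}\qquad(0\le j\le N),$$

$$\sigma_l=4^{-l}\quad(1\le l\le T),\qquad \delta=\sigma_T^2,\qquad p=\frac{(1,2,\dots,d)}{dR_0}\in\mathbb R^d .$$

Take $r=d+2$ and write $a=(a_1,a_2,y)$ with $y\in\mathbb R^d$. Let $Z$ consist of the points

$$c_l^{\pm}=(\pm\sigma_l,\,-\sigma_l^2,\,\sigma_l^2p;\ 4\sigma_l^2)\qquad(1\le l\le T),$$

$$w_{ji}=(0,\,\kappa_j,\,R_je_i;\ \delta)\qquad(1\le j\le N,\ 1\le i\le d).$$

We call $j$ the *level* of $w_{ji}$. Condition (6) holds because $1/2\le\kappa_j\le1$ and, for either choice of signs,

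$$\beta(c_l,c_{l'})\ge2\sigma_l^2+2\sigma_{l'}^2-\sigma_l\sigma_{l'},\qquad \beta(c_l,w_{ji})\ge\sigma_l^2,\qquad \beta(w_{ji},w_{j'i'})\ge\tfrac14 . \tag{7}$$

The point $c_1^+$ is the unique maximizer of $a_1$ on $S$, so it is a vertex.

**Theorem 6.** *In Example 5, (LS) started at $c_1^+$ solves more than $(T-1)(dN+1)$ linear programs. Each of the first $(T-1)(dN+1)$ has a unique solution, which lies in $Z$.*

**Proof.** Suppose that some iterate equals $c=c_l^{\pm}$ with $l<T$. We show that the next $dN$ linear programs are uniquely solved by the points $w_{ji}$, each occurring once, in nondecreasing order of level. We then show that the following one is uniquely solved by $c_{l+1}^{\mp}$, with step length 1. The theorem follows by induction on $l$.

Put $\sigma=\sigma_l\le1/4$. Since $\|p\|\le1$, we have $f(c)\le6\sigma^2$, and this bound holds at all later iterates.

Assume inductively that the steps since $c$ have been toward distinct points $w_{j'i}$, in nondecreasing order of level. Assume also that the set $W$ of these points contains all points of level below $j$, not all points of level $j$, and none of higher level. We put $j=N+1$ if $W$ contains all $dN$ points. The current iterate is

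$$z=\lambda c+\sum_{w\in W}\lambda_ww=(\pm\lambda\sigma,\,-\theta,\,y;\ h),$$

where the last expression defines $\theta$, $y$ and $h$.

*Step 1: estimates for $z$.* Since $f(w)>1$ for $w\in W$, Lemma 2(i) and (iii) show that each step since $c$ had length less than 1. By Lemma 2(iv), a point $w\in W$ of level $j'$ has $\lambda_w\le6\sigma^2/R_{j'}^2$. Hence

$$1-\lambda\le\frac{12d\sigma^2}{R_N^2}\le\frac{\sigma^2}{100},\qquad \lambda\ge0.99,\qquad 0.98\,\sigma^2\le\theta\le\sigma^2 . \tag{8}$$

Let $j_i$ be the highest level with $w_{j_ii}\in W$, or $0$ if there is none. Since $p_i\le1/R_0$,

$$0\le y_i\le6\sigma^2\sum_{j'=0}^{j_i}\frac1{R_{j'}}\le\frac{7\sigma^2}{R_{j_i}} . \tag{9}$$

In particular, $0\le\langle y,p\rangle\le7d\sigma^2/(R_NR_0)\le\sigma^2$.

*Step 2: no point of $W$ is chosen again.* Let $z'$ be the iterate just after the step toward $w\in W$. Then $\beta(z',w)=f(z')$ by Lemma 2(iv). The point $z$ is a convex combination of $z'$ and points of $W$, in which $z'$ has weight at least $\lambda$. Thus

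$$\beta(z,w)\ge\lambda f(z')>f(z)/2 .$$

By Lemma 2(i), $w$ does not minimize $\ell_z$.

*Step 3: the values at the points $c_{l'}^{\pm}$.* If the first coordinate of such a point has the same sign as that of $c$, its value under $\ell_z$ is positive. With the opposite sign, its value is

$$\omega\sigma_{l'}^2-2\lambda\sigma\sigma_{l'},\qquad\text{where }\ \omega=4+2\theta+2\langle y,p\rangle\in[4,\,4.25]. \tag{10}$$

All these values, and also $\ell_z(0)=0$, are at least $-\sigma^2/4$.

*Step 4: if $j\le N$, a new point of level $j$ is chosen.* For all $j'$ and $i'$,

$$\ell_z(w_{j'i'})=\delta-2\theta\kappa_{j'}+2R_{j'}y_{i'} .$$

Let $w_{ji}\notin W$. Then $j_i=j-1$, and (9) gives $2R_jy_i\le0.14\,\sigma^2/N$. Since $\delta\le\sigma^2/16$,

$$\ell_z(w_{ji})\le(\tfrac1{16}-0.98+0.14)\sigma^2<-\sigma^2/4 .$$

For $j'>j$, (8) gives

$$\ell_z(w_{j'i'})\ge\delta-2\theta\kappa_j+\theta/N>\ell_z(w_{ji}).$$

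Together with Steps 2 and 3, this shows that the minimizers of $\ell_z$ on $Z\cup\{0\}$ are the points $w_{ji}\notin W$ with least $y_i$.

*Step 5: there is no tie.* If $j=1$, the coordinates in question are $y_i=\lambda\sigma^2p_i$, and they are distinct.

Let $j>1$. Let $w=w_{j-1,i}$ and $w'=w_{j-1,i'}$ be points that were chosen consecutively. Let $z'$ and $z''=(1-t)z'+tw'$ be the iterates they produced. By Lemma 2(iv),

$$\beta(z'',w)=(1-t)f(z')+t\beta(w',w),$$

$$\beta(z'',w')=\beta(z'',z')=(1-t)f(z')+t\beta(w',z').$$

Here $\beta(w',w)\ge1/4$ by (7), while $\beta(w',z')\le3\sigma^2<1/4$ by Lemma 2(i). Hence $\beta(z'',w)>\beta(z'',w')$, which says that $y_i>y_{i'}$ at $z''$.

The remaining steps of level $j-1$ multiply these two coordinates by a common positive factor. So at the end of level $j-1$, the coordinates of $y$ are strictly decreasing in the order of their visits. A step of level $j$ multiplies all coordinates not yet visited at that level by a common positive factor, so they stay distinct. The minimizer in Step 4 is therefore unique, and the induction on $W$ continues.

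*Step 6: if $j=N+1$, a full step is taken.* By Steps 2 and 3, we must minimize $\omega s^2-2\lambda\sigma s$ over $s\in\{0,\sigma_1,\dots,\sigma_T\}$. The minimizer is the element nearest to $\lambda\sigma/\omega\in[0.23\sigma,\,0.25\sigma]$, namely $\sigma/4$. So $c'=c_{l+1}^{\mp}$ is the unique solution of the linear program. By (7),

$$\beta(z,c')\ge\lambda\beta(c,c')\ge0.99\cdot\tfrac{15}{8}\sigma^2>\tfrac{6}{16}\sigma^2\ge f(c').$$

By Lemma 2(iii), the next iterate is $c'$. □

In Example 5, the rule (LS) finds the same $dN$ vertices over and over. The rule (SD) keeps all vertices and might be expected to do better. The next example shows that it can do far worse. As in many constructions since Klee and Minty [12], the method is made to run through all subsets of $\{1,\dots,m\}$.

**Example 7.** Let $m\ge2$, and let $\rho_j=(100m)^{m+1-j}$ for $1\le j\le m$. For each nonempty $U\subseteq\{1,\dots,m\}$ with least element $i$, put

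$$\kappa_U=1+\frac{|U|}{m},\qquad y_U=\rho_ie_i+2\sum_{j\in U,\ j>i}\rho_je_j .$$

Take $r=m+1$, and let $Z$ consist of the points

$$c=(-1,\,0;\ 4),\qquad w_U=(\kappa_U,\,y_U;\ 1).$$

Condition (6) holds, since $f(c)=5$, $\beta(c,w_U)=5/2-\kappa_U>0$ and $\beta(w_U,w_{U'})>0$. The point $c$ uniquely minimizes the first coordinate on $S$, so it is a vertex.

**Theorem 8.** *In Example 7, (SD) started at $c$ solves at least $2^m$ linear programs. Each of the first $2^m-1$ has a unique solution, which lies in $Z$.*

**Proof.** Define $B_k\subseteq\{1,\dots,m\}$ by $k=\sum_{j\in B_k}2^{j-1}$, and let $U_k$ be its complement. We prove by induction that $w_{U_k}$ is the unique solution of (1) for $0\le k\le2^m-2$.

The iterate $x^k$ has the form

$$z=\lambda c+\sum_{k'<k}\lambda_{k'}w_{U_{k'}}=(-\theta,\,y;\ h),$$

and $f(z)\le5$. The minimum principle on the convex hull gives

$$\beta(z,w_{U_{k'}})\ge f(z)\quad\text{for }k'<k,\quad\text{with equality if }\lambda_{k'}>0. \tag{11}$$

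Let $\nu_i$ be the total weight of the sets with least element $i$. Any two such sets satisfy $\beta(w_U,w_{U'})\ge\rho_i^2$. Thus (6) and the equality in (11) imply $\nu_i\rho_i^2\le5$. Put

$$\varepsilon=\frac5{(100m)^2-1}<\frac1{1000m^2}.$$

Summing a geometric series gives $1-\lambda\le\varepsilon$, and therefore

$$1-3\varepsilon\le\theta\le1,\qquad 4-3\varepsilon\le h\le4,\qquad 5-9\varepsilon\le f(z)\le5 .$$

The numbers $Y_j=\rho_jy_j$ satisfy

$$0\le Y_j\le\nu_j\rho_j^2+2\rho_j^2\sum_{i<j}\nu_i\le\nu_j\rho_j^2+2\varepsilon . \tag{12}$$

For a set $U$ with least element $i$, write

$$Y(U)=\langle y,y_U\rangle=Y_i+2\sum_{j\in U,\ j>i}Y_j .$$

Then

$$\beta(z,w_U)-f(z)=Y(U)-\big[f(z)+\theta\kappa_U-\tfrac12(h+1)\big],$$

and the bracket lies between $3.4$ and $4.6$. So (11) implies, for $k'<k$,

$$Y(U_{k'})\ge3.4,\qquad\text{and}\qquad\lambda_{k'}=0\ \text{ if }\ Y(U_{k'})>4.6. \tag{13}$$

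We claim that $Y$ displays the binary digits of $k$:

$$Y_j\ge3\quad(j\in B_k),\qquad Y_j\le2\varepsilon\quad(j\notin B_k). \tag{14}$$

We use downward induction on $j$, so assume (14) for all indices above $j$.

Suppose $j\in B_k$. Obtain $k'<k$ from $k$ by changing digit $j$ to 0 and all lower digits to 1. Then $U_{k'}$ consists of $j$ and the indices above $j$ that are not in $B_k$. By (13), $Y_j\ge3.4-4m\varepsilon\ge3$.

Suppose $j\notin B_k$. Let $k'<k$ be such that $U_{k'}$ has least element $j$. The lowest $j$ digits of $k'$ form a number at least as large as the lowest $j$ digits of $k$ do. Hence some index above $j$ belongs to $B_k$ but not to $B_{k'}$. Then $Y(U_{k'})\ge6$, and $\lambda_{k'}=0$ by (13). Thus $\nu_j=0$, and (12) gives $Y_j\le2\varepsilon$. This proves (14).

Finally, $\ell_z(0)=0$, $\ell_z(c)=4+2\theta>0$, and

$$\ell_z(w_U)=1-2\theta-\frac{2\theta|U|}{m}+2Y(U).$$

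If $U$ meets $B_k$, this value is positive by (14). If $U\subseteq U_k$, then $0\le2Y(U)\le8m\varepsilon<0.01/m$. In that case the value is negative, and it is smallest only for $U=U_k$. □

## 3. Linear complementarity problems

We turn to the problem

$$x\ge0,\qquad Mx+q\ge0,\qquad\langle x,Mx+q\rangle=0, \tag{15}$$

where $M\in\mathbb R^{n\times n}$. We assume it is *monotone*, meaning that $M+M^{\mathrm T}$ is positive semidefinite. The associated program (2) has

$$S=\{x\mid x\ge0,\ Mx+q\ge0\},\qquad f(x)=\langle x,Mx+q\rangle,$$

and $H=(M+M^{\mathrm T})/2$. The problem is *nondegenerate* if some solution satisfies $x+Mx+q>0$.

We use the following facts from [3, Theorem 13]. A monotone LCP with $S\ne\emptyset$ is solvable, and it is nondegenerate if and only if the associated program has the MPS property. Since

$$2\beta(x,y)=\langle x,My+q\rangle+\langle y,Mx+q\rangle\ge0\qquad(x,y\in S),$$

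that program is nonnegative, and Theorem 4 applies to it.

The lower bounds need a converse. This requires some care, because in an LCP the same matrix determines both the objective function and the feasible region.

**Lemma 9.** *Let $Z\subseteq\mathbb R^r\times\mathbb R$ be finite and satisfy (6). Let $A,C$ be integer matrices and $b,g$ integer vectors such that*

$$\{(\langle b,\xi\rangle,\ A\xi,\ 2\langle g,\xi\rangle)\mid\xi\ge0,\ C\xi\ge0\}=\operatorname{pos}\{(1,a,h)\mid(a;h)\in Z\}. \tag{16}$$

*Put $G=A^{\mathrm T}A+bg^{\mathrm T}-gb^{\mathrm T}$ and*

$$M=\begin{bmatrix}G&-C^{\mathrm T}&b\\ C&0&0\\ -b^{\mathrm T}&0&0\end{bmatrix},\qquad q=\begin{bmatrix}2g\\0\\1\end{bmatrix}.$$

*For $x=(\xi,u,\mu)$, let $\pi(x)=(A\xi;\,2\langle g,\xi\rangle)$. Then:*

(i) *The LCP (15) is feasible, monotone and nondegenerate, and $\operatorname{rank}(M+M^{\mathrm T})\le r$. Its solutions satisfy $\pi(x)=0$.*

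(ii) *Each vertex of $\operatorname{conv}(Z\cup\{0\})$ equals $\pi(x^0)$ for some vertex $x^0$ of $S$ with $\mu=0$.*

(iii) *In any run of (LS) or (SD) from such an $x^0$, the point $\pi(v^k)$ solves the linearization of (5) at $\pi(x^k)$, and $\pi(x^{k+1})$ obeys the same rule for (5).*

**Proof.** The only nonzero block of $M+M^{\mathrm T}$ is $2A^{\mathrm T}A$. This gives monotonicity and the rank bound. With $\pi(x)=(a;h)$, we have

$$f(x)=\|a\|^2+h+\mu,\qquad\langle\nabla f(x),x'\rangle=\ell_{\pi(x)}(\pi(x'))+\mu'. \tag{17}$$

Let $\mathcal K=\{\xi\ge0\mid C\xi\ge0\}$ and $P=\operatorname{conv}(Z\cup\{0\})$. A point of $S$ has $\xi\in\mathcal K$ and $\langle b,\xi\rangle\le1$. Hence $\pi(S)\subseteq P$ by (16).

Conversely, let $\xi,\xi'\in\mathcal K$ have images $(\tau,a,h)$ and $(\tau',a',h')$ in (16), with $\tau\le1$. Then

$$\langle\xi',G\xi+2g\rangle=\big[\langle a',a\rangle+\tfrac12(\tau'h+\tau h')\big]+(1-\tau)h'.$$

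By (16), the bracket is a nonnegative combination of values of $\beta$ on $Z\times Z$. So the whole expression is nonnegative for every $\xi'\in\mathcal K$. By the Farkas theorem, there is $u\ge0$ with $G\xi+2g-C^{\mathrm T}u\ge0$. This means that $(\xi,u,0)\in S$. Thus the face $S_0=\{x\in S\mid\mu=0\}$ already satisfies $\pi(S_0)=P$.

It follows from (17) that every solution of a linearized problem lies in $S_0$, and that its image minimizes $\ell_{\pi(x)}$ on $P$. On $S_0$, the objective of the LCP is the objective of (5) composed with $\pi$. This proves (iii).

The preimage in $S_0$ of a vertex of $P$ is a nonempty face of $S$. It contains a vertex because $S$ lies in the nonnegative orthant. This proves (ii).

By (17), the solutions of the LCP are the points of $S_0$ with $\pi(x)=0$. At such a point the linearized objective is $h'+\mu'$. Since $h>0$ on $Z$, only solutions minimize it. So the MPS property holds, and the LCP is nondegenerate. □

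For integer data, we define the *size* of (15) in the manner of Khachiyan [11]:

$$\log(n+1)+\sum_{i,j}\log(1+|M_{ij}|)+\sum_i\log(1+|q_i|).$$

Zero entries contribute nothing to this quantity. Consider all feasible monotone LCPs with integer data, size at most $L$ and $\operatorname{rank}(M+M^{\mathrm T})\le r$. Let $\Phi(r,L)$ be the largest number of linear programs that (LS) solves on any of them. The maximum is taken over all starting vertices outside $\bar S$ and all choices in (1).

**Theorem 10.** *There are positive constants $c_0,c_1,c_2$ such that, for all integers $r\ge3$ and $L\ge c_0r$,*

$$c_1\frac{rL^2}{\log L}\ \le\ \Phi(r,L)\ \le\ c_2\frac{rL^2}{\log L}.$$

*The upper bound holds for all $r\ge1$ and $L\ge2$. The lower bound is attained by a nondegenerate problem and a starting vertex for which it holds under every choice in (1).*

**Proof.** Every minor of $[M\ \ I\ \ q]$ has absolute value at most $2^L$. At a vertex of $S$, Cramer's rule shows that the entries of $x$ and $Mx+q$ are at most $2^L$. It also shows that they have a common denominator of at most $2^L$. Hence $\gamma\ge4^{-L}$ and $\Gamma\le n4^L$. So $\Lambda=O(L)$ in Theorem 4, which gives the upper bound.

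For the lower bound we apply Lemma 9 to Example 5. The $dN$ points $w_{ji}$ must be described without listing them. Take nonnegative variables $\nu_l^{\pm}$, $\lambda_j$ and $\zeta_i$, subject to

$$\sum_{i=1}^d\zeta_i=\sum_{j=1}^NR_j\lambda_j . \tag{18}$$

Define further nonnegative variables by

$$s^{\pm}=\sum_l4^{-l}\nu_l^{\pm},\qquad\chi=\sum_l16^{-l}(\nu_l^++\nu_l^-),\qquad\bar\kappa=\sum_j\kappa_j\lambda_j,\qquad\bar\lambda=\sum_j\lambda_j,$$

$$dR_0\psi_1=\chi,\qquad\psi_i=\psi_{i-1}+\psi_1\quad(2\le i\le d),\qquad y_i=\zeta_i+\psi_i,$$

$$\tau=\bar\lambda+\sum_l(\nu_l^++\nu_l^-),\qquad2\eta=4\chi+\delta\bar\lambda .$$

We claim that $(\tau,\,(s^+-s^-,\ \bar\kappa-\chi,\ y),\,2\eta)$ ranges over exactly the cone on the right of (16). The variable $\nu_l^{\pm}$ is the weight of $c_l^{\pm}$. Weights $\lambda_{ji}$ on the points $w_{ji}$ give a solution $\lambda_j=\sum_i\lambda_{ji}$, $\zeta_i=\sum_jR_j\lambda_{ji}$ of (18). Conversely, every nonzero nonnegative solution of (18) arises from the weights $\lambda_{ji}=\lambda_j\zeta_i/\sum_{i'}\zeta_{i'}$. This proves the claim.

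Evaluate $s^{\pm}$, $\chi$ and the right side of (18) by Horner's rule, with the partial results as new nonnegative variables. After clearing denominators, the coefficients have the following total lengths:

- $O(T)$ bits for $s^{\pm}$, $\chi$, $\tau$ and $\eta$;
- $O(N\log2N)$ bits for $\bar\kappa$ and $\bar\lambda$;
- $O(d+N\log2N)$ bits for (18), $\psi$ and $y$.

Writing each equation as two inequalities gives $C$. The vectors $b$ and $g$ are the unit vectors that select $\tau$ and $\eta$. The rows of $A$ have disjoint supports, and each has at most two nonzero entries, equal to $\pm1$. The LCP of Lemma 9 therefore has size at most $c(d+T+N\log2N)$ for an absolute constant $c\ge1$.

Now choose

$$d=r-2,\qquad T=\Big\lfloor\frac{L}{3c}\Big\rfloor,\qquad N=\Big\lfloor\frac{L}{3c\log L}\Big\rfloor .$$

If $c_0$ is large enough, then $T\ge2$, $N\ge1$, and the size is at most $L$. Start from the vertex that Lemma 9(ii) provides for $c_1^+$. By Theorem 6 and Lemma 9, every run solves more than $(T-1)(dN+1)=\Omega(rL^2/\log L)$ linear programs. □

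The same embedding shows that no polynomial bound holds for (SD).

**Theorem 11.** *For every $m\ge2$ there is a nondegenerate monotone LCP with integer data, $O(m)$ variables and size $O(m^2\log m)$ that has the following properties. From a suitable vertex, every run of (SD) solves at least $2^m$ linear programs. From the same vertex, every run of (LS) solves $O(m^5\log m)$.*

**Proof.** We describe Example 7 in the form (16). Take nonnegative variables $\lambda$, $\nu_j$ and $\zeta_j$ for $1\le j\le m$, subject to $\zeta_j\le\sum_{i<j}\nu_i$. Define further nonnegative variables by

$$\tau=\lambda+\sum_j\nu_j,\qquad m\bar\kappa=\sum_j\big((m+1)\nu_j+\zeta_j\big),$$

$$y_j=\rho_j(\nu_j+2\zeta_j),\qquad2\eta=4\lambda+\sum_j\nu_j .$$

We claim that $(\tau,\,(\bar\kappa-\lambda,\ y),\,2\eta)$ ranges over exactly the required cone. Given weights on $Z$, let $\lambda$ be the weight of $c$. Let $\nu_j$ be the total weight of the sets with least element $j$, and $\zeta_j$ the total weight of the other sets containing $j$. These values satisfy the constraints and give the correct image.

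Conversely, given the variables, distribute each positive $\nu_i$ over the sets with least element $i$. Do this by including each $j>i$ independently with probability $\zeta_j/\sum_{l<j}\nu_l$. The resulting weights reproduce $\nu$ and $\zeta$, which proves the claim.

The system has $O(m)$ variables and constraints. It has $O(m)$ coefficients of $O(m\log m)$ bits each, and its other coefficients are $0$ or $\pm1$. Lemma 9 and Theorem 8 give the assertion about (SD). The assertion about (LS) is the upper bound of Theorem 10 with $r=m+1$. □

We end with the worst case of (LS) in terms of the size alone.

**Corollary 12.** *Over feasible monotone LCPs with integer data of size at most $L$, the largest number of linear programs solved by (LS) is $\Theta(L^3/\log L)$ as $L\to\infty$. The same is true if only nondegenerate problems are admitted.*

**Proof.** The rank of the positive semidefinite matrix $M+M^{\mathrm T}$ is at most its number of nonzero diagonal entries, and this number is at most $L$. Apply the upper bound of Theorem 10 with $r=L$, and the lower bound with $r=\lfloor L/c_0\rfloor$. □
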